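# A Square-Root Barrier for Monotone Uniform Improvements of the Benjamini-Hochberg Procedure under PRDS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds how far the Benjamini-Hochberg procedure (BH) can be uniformly improved if the False Discovery Rate must remain controlled under Positive Regression Dependency on a Subset (PRDS). Suppose that BH rejects $b$ out of $m$ hypotheses and the improvement rejects $r$. If $r$ is symmetric and monotone in the p-values, and these are i.i.d. with a concave distribution function, then the gain $1/b-1/r$ has expectation at most $8/m$. Such a method therefore rarely differs from BH while $b$ is much smaller than $\sqrt m$. In a sparse asymptotic regime of the same model we find the sharp constant over all methods, monotone or not, on events of probability tending to one. A randomized method attains it. For arbitrary p-values, no deterministic monotone improvement rejects more than BH at level $\alpha(1+O_\varepsilon(1/\log m))$ as long as the latter rejects at most $m^{1/2-\varepsilon}$ hypotheses. An explicit example shows that the order $1/\log m$ is best possible.

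## 1 Introduction

The procedure of Benjamini and Hochberg (1995) is the standard way to control the False Discovery Rate (FDR). Benjamini and Yekutieli (2001) showed that under PRDS its FDR is at most $\pi_0\alpha$, where $\pi_0$ is the proportion of true null hypotheses. Adaptive methods try to use the remainder of $\alpha$ by estimating $\pi_0$ (Storey et al., 2004; Benjamini et al., 2006). The classical ones rely on independence, and they sometimes reject less than BH.

Some methods always reject what BH rejects and remain valid under PRDS. The first was Minimally Adaptive BH (MABH; Solari and Goeman, 2017), which raises the level to $\alpha m/(m-1)$ once BH has rejected something. Goeman (2026) used the e-Closure principle of Xu et al. (2025) to build a family of BH-like methods, among which closed BH gains considerably when rejections are many. Ramdas (2026) obtained a second family, Anchored-BH.

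None of these has been shown to help much when rejections are few. Goeman (2026, Proposition 18) proved that closed BH coincides with MABH if MABH rejects fewer than $\sqrt m$ hypotheses. Ramdas (2026) remarked that anchoring should not be expected to help when $\pi_0\approx1$, and gave limitations for a class of its e-values. These statements concern particular constructions, and Goeman left open what other improvements of BH might exist. The general limits that we know of cover fixed rejection curves (Finner et al., 2009) or step-up and step-down tests (Heesen and Janssen, 2015), and the new methods are neither.

This paper shows that the threshold $\sqrt m$ is a consequence of PRDS itself. Take any uniform improvement whose number of rejections is symmetric and monotone, and apply it to i.i.d. p-values with a concave distribution function. The probability that it differs from BH while BH rejects at most $k$ hypotheses is then at most $8k(k+1)/m$. For ten million hypotheses and $k=100$ this is below 1%. No such bound holds for methods that need only be valid under independence.

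The bounds rest on a dependence model that Heesen and Janssen (2015) showed to be PRDS and to give BH an FDR of exactly $\pi_0\alpha$. We embed the data of interest in such a model, in such a way that every additional rejection is a false one.

Section 2 gives the definitions, and Section 3 the inequality behind the bounds. Section 4 presents the barrier and Section 5 its sharp asymptotic constant. Section 6 drops all assumptions on the data, at the cost of a small increase in the level. Section 7 shows that this cost is unavoidable. Longer proofs are deferred to Appendix A. Table 1 gives a preview.

**Table 1.** Main results. Here $g=1/b-1/r$, and $b_\delta$ is the number of BH rejections at level $(1+\delta)\alpha$.

| | Improvements covered | p-values | Conclusion |
|---|---|---|---|
| Theorem 5 | monotone | i.i.d., concave | $\mathrm E(g)\le 8/m$ |
| Theorem 9 | all | i.i.d., concave, sparse limit | best expected gain on typical data is $\sim\kappa/m$, with $\kappa$ explicit |
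| Theorem 10 | deterministic, monotone | any | $1/b_\delta-1/r\le e^{C/\delta}/m$ |
| Theorem 12 | one example | one vector | $r=2b_\delta$ with $\delta$ of order $1/\log m$ |

## 2 Improvements and their gain

Fix $\alpha\in(0,1)$. Let $p=(p_1,\dots,p_m)$ be p-values with order statistics $p_{(1)}\le\dots\le p_{(m)}$. Let $N\subseteq[m]$ index the true null hypotheses, and let $d=m-|N|$. For a rejection set $R$, write $\mathrm{FDP}(R)=|R\cap N|/(|R|\vee1)$. Its expectation is the FDR.

Write $t_x=x\alpha/m$ for real $x\ge0$. BH rejects the set $B=\{i:p_i\le t_b\}$, where $b=|B|$ is the largest $k$ with $p_{(k)}\le t_k$, or zero if there is none. We will often use that lowering p-values inside $B$ does not change $B$.

We say that *PRDS holds* if, for every $i\in N$, we have $\mathrm P(p_i\le t)\le t$ for all $t$, and $\mathrm P(p\in D\mid p_i\le t)$ is non-decreasing in $t$ for every increasing set $D$.

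A method is a measurable map from $p$, and possibly an independent random seed, to a set $R\subseteq[m]$. We write $r=|R|$.

- A method is an **improvement** if $R\supseteq B$ always, and its FDR is at most $\alpha$ whenever PRDS holds.
- A method is **monotone** if, for each value of the seed, $r$ is a symmetric and coordinatewise non-increasing function of $p$.

All BH-like methods are monotone (Goeman, 2026, proof of Lemma 6). We measure an improvement by its **gain**
$$g=\frac1b-\frac1r\quad\text{if } b>0,\qquad g=0\quad\text{if } b=0.$$
This scale is suggested by closed BH, in which $p_{(k)}$ can support at most $km/(m-k)$ rejections in any step other than the global test. That cap corresponds to a gain of $1/m$. A single extra rejection has gain $1/(b(b+1))$, and the two quantities meet at $b\approx\sqrt m$.

Our constructions use the following known result. Let $n_0(x)$ and $n_1(x)$ count the true and the false null hypotheses with $p_i\le t_x$.

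**Theorem 1** (Blanchard and Roquain, 2008). *If PRDS holds and $X\ge0$ is a coordinatewise non-increasing function of $p$, then, reading the ratio as zero when $X=0$,*
$$\mathrm E\big(n_0(X)/X\big)\le\alpha|N|/m .$$

## 3 A budget

We first describe distributions under which BH attains its bound. Let $v$ be a bounded non-increasing probability density on $(0,1]$, with distribution function $V$. Partition $N$ into blocks, and give the blocks independent values $x_1,x_2,\ldots$ with density $v$. Since $t/V(t)$ is non-decreasing, there is an independent variable $w$ with
$$\mathrm P(w\le t)=t/V(t)\quad(0<t\le1),\qquad \mathrm P(w=0)=1/v(0+).$$
For $i$ in block $j$, let $p_i=\max(x_j,w)$. Let the p-values of the false null hypotheses be independent of all these variables. We call this a *max model*.

For blocks of size one, Lemma 2 is due to Heesen and Janssen (2015, Example 3.3 and Proposition 4.1). Appendix A has a short proof of the general case.

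**Lemma 2.** *In a max model the null p-values are uniform, PRDS holds, and BH has FDR exactly $\alpha|N|/m$.*

Max models also satisfy the original, stronger form of PRDS, which conditions on $p_i=t$. Our bounds use validity in max models only, so they hold under either form.

In a max model, an improvement can exceed the FDR of BH by at most $\alpha d/m$. If all false null hypotheses are already in $B$, its extra rejections raise the FDP by $dg$. The factor $d$ cancels.

**Lemma 3.** *Let $d\ge1$ p-values be zero. Let the others be constant on blocks, with independent block values of bounded non-increasing density $v$. Under this distribution every improvement has*
$$\mathrm E(g)\le\frac{\alpha\,v(0+)}m .$$

*Proof.* Consider the max model in which the $d$ zeros are the false null hypotheses. They belong to $B$, so $\mathrm{FDP}(R)-\mathrm{FDP}(B)=d/b-d/r=dg$. By Lemma 2, the expectation of $g$ in this model is at most $\alpha/m$. The distribution in the statement is that of the model given $w=0$, and $g\ge0$. ∎

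The gain ignores the event $b=0$. The next lemma shows that nothing is lost by this.

**Lemma 4.** *If $b(p)=0$, then a monotone improvement has $r(p)=0$ for almost every seed.*

*Proof.* For independent uniform p-values and $N=[m]$, Lemma 2 gives $\mathrm P(b>0)=\alpha$, while $\mathrm P(r>0)\le\alpha$. So $r=0$ almost everywhere on $\{b=0\}$. The set of $p'\le p$ with $b(p')=0$ has positive Lebesgue measure, and $r(p)\le r(p')$ on it. ∎

## 4 The square-root barrier

We now evaluate improvements on i.i.d. p-values with a concave distribution function $F$ on $[0,1]$, allowing an atom at zero. This includes the usual two-groups model with a non-increasing density under the alternative (Genovese and Wasserman, 2002). There is no restriction on the proportion or the strength of the signals.

**Theorem 5.** *Let the p-values be i.i.d. with a concave distribution function. For every $m$, every $\alpha$ and every monotone improvement,*
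$$\mathrm E(g)\le\frac8m .$$
*Consequently, for every $k\ge1$,*
$$\mathrm P(R\ne B\text{ and }b\le k)\le\frac{8k(k+1)}m .$$

The proof cuts the density of $F$ at a suitable height. The part below the cut serves as $v$ in Lemma 3. The p-values that come from the part above the cut are set to zero if BH rejects them, which leaves $b$ unchanged and cannot lower $r$. The remaining difficulty is posed by p-values from above the cut that BH does not reject. These are controlled because all unrejected p-values lie above the BH line.

The bound does not depend on $F$, so it also holds for p-values that are i.i.d. given a random concave $F$. It does depend on requiring validity under dependence.

**Remark 6.** Consider the monotone method that applies BH at level $8\alpha/7$ if $b>0$ and at least $3m/4$ p-values are at most $1/2$, and at level $\alpha$ otherwise. For large $m$ it controls the FDR under independence:

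- If $d=0$, it has the same FDR as BH.
- If $1\le d<m/8$, it differs from BH with probability at most $e^{-m/32}\le\alpha/m$, by Hoeffding's inequality.
- If $d\ge m/8$, Theorem 1 applies with $X=8r/7$.

Now let $\alpha<1/2$ and let $F$ be uniform on $[0,1/2]$. With probability bounded away from zero, $p_{(1)}\le t_1$, $t_2<p_{(2)}\le8t_2/7$ and $p_{(3)}>t_3$. In that case $r\ge2$, and Simes' inequality gives $b=1$ with conditional probability at least $1-2\alpha-o(1)$. So $\mathrm E(g)$ does not even tend to zero.

## 5 The sharp constant

The order $1/m$ in Theorem 5 is attained, also far below $\sqrt m$ rejections. Fix $\lambda>0$ and define *lottery BH* as follows. With probability $\min\{1,b/(\lambda m)\}$ it rejects all hypotheses with $p_i\le(1+\lambda)t_b$, and otherwise it rejects $B$. Implemented with a uniform seed, it is monotone.

The use of a second, more liberal threshold resembles the pilot level of Ramdas (2026). Randomization was used to improve other FDR methods by Xu and Ramdas (2023).

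**Proposition 7.** *Lottery BH is an improvement.*

*Proof.* Let $b>0$ and $j=n_0((1+\lambda)b)-n_0(b)$. With the larger threshold the FDP is at most
$$\frac{n_0(b)+j}{b+j}\le\frac{n_0(b)}b+\frac jb\min\Big(1,\frac db\Big).$$
Let $\omega=\min\{1,d/(\lambda m)\}$. Averaged over the seed, the FDP is then at most
$$(1-\omega)\frac{n_0(b)}b+\omega\,\frac{n_0((1+\lambda)b)}b .$$
By Theorem 1, the FDR is at most $\alpha(1-d/m)(1+\omega\lambda)\le\alpha(1-d^2/m^2)$. ∎

To compare this method with all others, we let the number of rejections grow, but more slowly than $m$.

**Assumption 8** (Sparse regime). *The level $\alpha$ is fixed, and the p-values are i.i.d. with a concave distribution function $F_m$. There is a sequence $\nu=\nu_m\to\infty$ with $\nu/m\to0$ such that*
$$G_m(x)=\frac m\nu F_m(t_{\nu x})\to G(x)\quad\text{for all }x>0,$$
*where $G(1)=1$, and $\kappa=G'(1)$ exists and lies in $(0,1)$.*

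Here $\nu$ is the typical number of BH rejections, and $\kappa$ is the limit of $\alpha$ times the density at the BH threshold. An example is $F_m(t)=(1-\pi)t+\pi t^a$ with $0<a<1$, where $\pi\to0$ and $m\pi^{1/(1-a)}\to\infty$. It has $G(x)=\alpha x+(1-\alpha)x^a$, so $\kappa=\alpha+(1-\alpha)a$.

**Theorem 9.** *Under Assumption 8 there are events $\Omega_m$, not depending on the method, with $\mathrm P(\Omega_m)\to1$ and the following properties.*

1. *Every sequence of improvements, monotone or not, has $\limsup m\,\mathrm E(g;\Omega_m)\le\kappa$. If $\nu=o(\sqrt m)$, it also has $\mathrm P(R\ne B)\to0$.*
2. *Lottery BH has $m\,\mathrm E(g;\Omega_m)\to\kappa$, provided that $\lambda\to0$, $\lambda^2\nu\to\infty$ and $\lambda m/\nu\to\infty$.*
3. *If $\nu=o(\sqrt m)$, closed BH has $m\,\mathrm E(g;\Omega_m)\to0$.*

By the first part, no improvement can add $(\kappa+\varepsilon)b^2/m$ rejections with probability tending to one. In the second part, the single choice $\lambda=1/\log m$ covers every $G$ and all $\log^3m\le\nu\le m/\log^2m$. Since $\kappa$ can be arbitrarily close to 1, the best constant in Theorem 5 lies between 1 and 8.

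## 6 Arbitrary p-values

Goeman's Proposition 18 holds for every vector of p-values, so we may ask for a general barrier of the same kind. It cannot compare $r$ with $b$ directly, since MABH can reject all hypotheses where BH rejects one. We compare instead with $b_\delta$, the number of BH rejections at level $(1+\delta)\alpha$.

**Theorem 10.** *There is an absolute constant $C$ such that the following holds. For every deterministic monotone improvement, every $\delta\in(0,1]$ and every $p$ with $r(p)>0$, we have $b_\delta(p)>0$ and*
$$\frac1{b_\delta(p)}-\frac1{r(p)}\le\frac{e^{C/\delta}}m .$$

The proof applies Lemma 3 with blocks of size about $\delta b_\delta/4$. With probability at least $e^{-C/\delta}$, the resulting non-zero p-values stay in the corridor between the BH lines at levels $\alpha$ and $(1+\delta)\alpha$. They are then smaller than the corresponding entries of $p$, yet BH rejects none of them. The proof gives $C=570$, so the theorem is a statement about rates.

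**Corollary 11.** *Fix $\varepsilon>0$, and let $m$ be large enough that $\delta=C/(\varepsilon\log m)\le1$. Every deterministic monotone improvement satisfies, at every $p$,*

1. *$r\le b_\delta$ if $b_\delta(b_\delta+1)<m^{1-\varepsilon}$;*
2. *$r\le b_\delta/(1-m^{-\varepsilon})$ if $b_\delta\le m^{1-2\varepsilon}$.*

*Proof.* Apply Theorem 10 with $e^{C/\delta}=m^\varepsilon$. For the first part, note that $r>b_\delta$ makes the left-hand side at least $1/(b_\delta(b_\delta+1))$. ∎

The corollary applies in particular to strongly dependent data, for which BH can be very conservative. Fithian and Lei (2022) recover such conservativeness when the dependence is known. When only PRDS is known and rejections are sparse, a deterministic monotone improvement cannot turn it into any fixed increase of the level.

## 7 An example

Below $\sqrt m$ rejections, closed BH stays within BH at level $(1+\delta)\alpha$ for $\delta=1/(m-1)$. Corollary 11 needs $\delta$ of order $1/\log m$, which may look like a weakness of the proof. We now show that it is the true order.

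Let $\ell=\log(6m/\alpha)$. Choose integers $1\le k<q\le m$ with $q\ge2\ell$, and put
$$\delta=\frac k{4q\ell},\qquad A=\Big\{p:\ p_{(k)}\le\frac\alpha{2m^2}\ \text{ and }\ p_{(i)}\le(1+\delta)t_i\text{ for all }i\in[m]\Big\}.$$
The *corridor method* rejects the hypotheses with the $\max(b,q)$ smallest p-values if $p\in A$, and rejects $B$ otherwise.

**Theorem 12.** *The corridor method is a deterministic monotone improvement. If $\alpha\le1/2$, there is a vector $p$ at which it rejects $q$ hypotheses, while BH at every level below $(1+\delta)\alpha$ rejects $k$.*

Two choices of the parameters are of interest, both for large $m$.

- Take $k=\lceil\ell\rceil$ and $q=2k$. The method rejects twice as many hypotheses as BH at level $\alpha(1+1/(9\ell))$, although both numbers are of order $\log m$. So Corollary 11 fails for $\delta=o(1/\log m)$, and $e^{C/\delta}$ in Theorem 10 cannot be replaced by $e^{o(1/\delta)}$.
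- Take $k=1$ and $q=\lfloor m/(5\ell)\rfloor$, so that $\delta>1/(m-1)$. The method makes of order $m/\log m$ rejections at a point where BH, MABH and closed BH make one.

The mechanism differs from that of closed BH, because the evidence comes largely from p-values that are not rejected. If the ordered p-values follow the BH line closely over a long range without crossing it, then either many of those hypotheses are false, or BH is conservative, or something very unlikely has happened. The proof makes this precise with a mixture of thresholds whose weights decay exponentially.

## 8 Discussion

For monotone methods and i.i.d. p-values with a concave distribution function, the $\sqrt m$ threshold of closed BH is a property of the problem. A better e-collection can produce extra rejections below it, as lottery BH does, but only with probability of order $b^2/m$. A researcher who expects few rejections and wants a real gain must look elsewhere, for example by assuming more than PRDS, using prior information, or accepting occasional losses against BH.

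Lottery BH and the corridor method serve to show that the bounds are sharp, and we do not propose them for practice. The first is randomized, and the second acts only on very unusual data.

Several questions remain. We do not know whether Theorem 5 holds with constant 1, or without monotonicity, which we removed only under Assumption 8. We also do not know whether a deterministic monotone method can attain $\kappa$ below $\sqrt m$ rejections. Finally, Sections 6 and 7 determine the order $1/\log m$, but not its constant.

## A Deferred proofs

### Proof of Lemma 2

Let $i$ be in block $j$. Then $\mathrm P(p_i\le t)=V(t)\cdot t/V(t)=t$. Conditioning on $p_i\le t$ truncates $x_j$ and $w$ to $[0,t]$ and keeps the underlying variables independent. The truncated variables increase stochastically with $t$, and $p$ is non-decreasing in them, so PRDS holds.

For the stronger form, given $p_i=t$, the coordinates outside block $j$ depend on $t$ only through $w$. The probability $\mathrm P(w\le u\mid p_i=t)$ equals 1 for $t\le u$ and $\mathrm P(w\le u)v(t)$ for $t>u$, so it is non-increasing in $t$.

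The contribution of $i$ to the FDR of BH is
$$\sum_{k=1}^m\frac{\mathrm P(p_i\le t_k,\,b=k)}k=\frac\alpha m\sum_{k=1}^m\big\{\mathrm P(b\le k\mid p_i\le t_k)-\mathrm P(b\le k-1\mid p_i\le t_k)\big\}.$$
For $k<m$, the event $b\le k$ depends only on comparisons of p-values with $t_{k+1},\dots,t_m$. It therefore does not depend on $x_j$ and $w$ once both are at most $t_{k+1}$. Hence $\mathrm P(b\le k\mid p_i\le t_k)=\mathrm P(b\le k\mid p_i\le t_{k+1})$, and the sum telescopes to $1-\mathrm P(b=0\mid p_i\le t_1)=1$. ∎

### Proof of Theorem 5

The second claim follows from the first by Lemma 4 and Markov's inequality. For the first we may assume $F(\alpha)<1$, since otherwise $b=m$.

*Cutting the density.* Let $f$ be the non-increasing density of $F$ on $(0,1]$. For $M>0$ let $\sigma=\int_0^1\min(f,M)$. The ratio $M/\sigma$ is continuous in $M$, is below $1/\alpha$ for small $M$, and tends to infinity. Choose $M$ with $M/\sigma=2/\alpha$, and put
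$$v=\min(f,M)/\sigma\le2/\alpha,\qquad\epsilon=1-\sigma,\qquad n=m/2 .$$
Since $v$ integrates to one, $f(t)\le M$ for $t>\alpha/2$. We have $F=\sigma V+H$, where $H$ has total mass $\epsilon$ and density $(f-M)_+$ on $(0,1]$. Call a p-value *marked* if it is drawn from the component $H$. Let $D$ be the number of marked p-values in $B$.

Let $\mathrm E_j$ denote expectation when $j$ p-values are zero and the others are i.i.d. with density $v$. Lemma 3 gives
$$\mathrm E_j(g)\le2/m\qquad(j\ge1).\tag{1}$$
For $j=0$, note that $1\in B$ exactly when $p_1\le t_{b(0,p_2,\dots,p_m)}$. In that case setting $p_1$ to zero preserves $b$ and cannot lower $g$. By symmetry,
$$\mathrm E_0(g)=m\,\mathrm E_0\big(g\,1\{1\in B\}/(b\vee1)\big)\le m\,\mathrm E_1\big(g\,V(t_b)/b\big)\le2\,\mathrm E_1(g)\le4/m.\tag{2}$$

*Change of measure.* On $D=j$, set the $j$ marked p-values in $B$ to zero. Again $b$ is preserved and $g$ does not decrease. Integrating out these $j$ values gives $\mathrm E(g;D=j)\le\mathrm E_j(gW_j)$, where
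$$W_j=\binom mj y^j\sigma^{m-j}\Lambda,\qquad y=H(t_b),\qquad\Lambda=\prod_{l>b}\max\Big(1,\frac{f(p_{(l)})}M\Big).$$
Indeed, the other p-values in $B$ are unmarked and have sub-density $\sigma v$, while those outside $B$ have density $f=\sigma v\max(1,f/M)$.

Let $j<m/3$. For $l>b$ we have $p_{(l)}>t_l$. Since $f$ is non-increasing, the $l$th factor of $\Lambda$ is at most $1+n\{H(t_l)-H(t_{l-1})\}/\sigma$. It equals 1 if $l\ge n$. As $b\ge j$, at most $n-j$ factors differ from 1. With $a=j/n$, the inequality of arithmetic and geometric means gives
$$\Lambda\le\Big(1+\frac{\epsilon-y}{\sigma(1-a)}\Big)^{n-j}\le e^{n(\epsilon-y)/\sigma}.\tag{3}$$

If $j\ge n\epsilon/\sigma$, then $y^je^{-ny/\sigma}$ is non-decreasing on $[0,\epsilon]$, so (3) implies
$$W_j\le\binom mj\epsilon^j\sigma^{m-j}.\tag{4}$$
In all cases, the first bound in (3) and the weighted inequality of means give
$$W_j\le\binom mj\sigma^ny^j\Big(\sigma+\frac{\epsilon-y}{1-a}\Big)^{n-j}\le\binom mja^j\sigma^n(1-\sigma a)^n=:u_j .\tag{5}$$
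In particular, $u_0=\sigma^n$.

If $D\ge m/3$, then $g\le3/m-1/m=2/m$. This event has probability at most $\sum_{j\ge m/3}\binom mj\epsilon^j\sigma^{m-j}$.

Let $J$ be the largest integer strictly below $\min(m/3,\,n\epsilon/\sigma)$, and let $z=\sigma^n$. Use (5) for $j=0$ and for $1\le j\le J$, and use (4) for the other $j<m/3$. With (1) and (2) we obtain
$$m\,\mathrm E(g)\le4z+2(1-z^2)+2\sum_{j=1}^Ju_j .\tag{6}$$
If $J<1$, this is at most 4.

*The remaining sum.* Suppose $J\ge1$. For $j\le J$ we have $\sigma<1-\sigma a$, that is, $\sigma<1/(1+a)$. Taking $j=1$ gives $z\le1/2$, so the first two terms of (6) total at most $7/2$.

Let $\rho_j=j^je^{-j}/j!$. Then $\rho_j\le1/e$ for $j\ge1$, and $j\rho_j$ is increasing. For $2\le j\le J$,
$$\frac{u_j}{u_{j-1}}=\frac{m-j+1}n\cdot\frac{e\rho_j}{\rho_{j-1}}\cdot\Big(1+\frac\sigma{n(1-\sigma a)}\Big)^{-n}\ge\frac43\,\frac{\rho_j}{\rho_{j-1}} .$$
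Now take $a=J/n$. The function $\sigma(1-\sigma a)$ increases for $\sigma\le1/(1+a)$, so $u_J\le\binom mJa^J(1+a)^{-m}$. This is a binomial probability, and it is largest when the success probability is $J/m$. Therefore
$$u_J\le\frac{\rho_J\rho_{m-J}}{\rho_m}\le\frac m{m-J}\,\rho_J\le\frac32\rho_J .$$
It follows that $u_j\le\frac32(\frac34)^{J-j}\rho_j$, so $\sum_{j=1}^Ju_j\le6/e$. Thus (6) is at most $7/2+12/e<8$. ∎

### Proof of Theorem 9

Write $F=F_m$, with density $f$, and let $K(t)$ count the p-values that are at most $t$. The process $K(t)/(mF(t))$ is a reverse martingale with variance at most $1/(mF(t))$. By Doob's inequality,
$$\sup_{t\ge t_{\nu/2}}\Big|\frac{K(t)}{mF(t)}-1\Big|=O_P(\nu^{-1/2}).\tag{7}$$
The ratio $G_m(x)/x$ is non-increasing. Its limit is above 1 for $x<1$ and below 1 for $x>1$. Hence $b/\nu\to1$ in probability, and the same holds for the number $b'$ of MABH rejections. By concavity, the slopes of $G_m$ at points tending to 1 converge to $\kappa$.

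Let $\gamma\to0$ slowly. Put $u=t_{(1-\gamma)\nu}$, $M=f(u)$ and $\epsilon=F(u)-uM$. Then $\alpha M\to\kappa$ and $m\epsilon\sim(1-\kappa)\nu$, so $\epsilon\to0$ and $m\epsilon\to\infty$.

Define the non-increasing function $\psi$ by $\psi(0)=1$, $\psi=1-M/f$ on $(0,u]$, and $\psi=0$ beyond $u$. The sum $\Psi=\sum_i\psi(p_i)$ has mean $m\epsilon$ and variance at most $m\epsilon$. If $\gamma\to0$ slowly enough, the event
$$\Omega_m=\{t_b\ge u,\ \ b'\le2\nu,\ \ \Psi\ge(1-\gamma)m\epsilon\}$$
has probability tending to one.

*Part 1.* Make each hypothesis false independently with probability $\epsilon$. Give the false ones independent p-values with distribution $\psi\,dF/\epsilon$, which is supported on $[0,u]$. Let the true ones follow the max model with blocks of size one and $v=\min(f,M)/(1-\epsilon)$. Put $\Delta=\mathrm{FDP}(R)-\mathrm{FDP}(B)$. Lemma 2, applied given $N$, shows that
$$\mathrm E(\Delta)\le\alpha\epsilon.\tag{8}$$

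If $w>0$, then $w>u$ almost surely, because $V$ is linear on $[0,u]$. In that case $B$ contains either no true null hypothesis or all false ones. Either way, $\Delta\ge0$.

The event $w=0$ has probability $(1-\epsilon)/M$. Given this event, the p-values are i.i.d. from $F$, and hypothesis $i$ is false with conditional probability $\psi(p_i)$. If $b=0$, then $\Delta\ge0$. Otherwise, the conditional expectation of $\Delta$ given $p$ and the seed is
$$\frac1b\sum_{i\in B}\psi(p_i)-\frac1r\sum_{i\in R}\psi(p_i).$$
This is non-negative, since $B$ holds the smallest p-values. On $\Omega_m$ it equals $\Psi g$. So (8) gives, for i.i.d. p-values from $F$,
$$m\,\mathrm E(g;\Omega_m)\le\frac{\alpha M}{(1-\epsilon)(1-\gamma)}\to\kappa .$$
Markov's inequality now gives $\mathrm P(R\ne B,\ \Omega_m)=O(\nu^2/m)$.

*Part 2.* Let $j=K((1+\lambda)t_b)-b$. By (7) and the convergence of slopes,
$$j=\lambda b(\kappa+o_P(1))+O_P(\sqrt\nu)=\lambda b(\kappa+o_P(1)).$$
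With probability tending to one $0<b\le\lambda m$, and then
$$m\,\mathrm E(g\mid p)=\frac b\lambda\Big(\frac1b-\frac1{b+j}\Big)=\frac j{\lambda(b+j)} .$$
This tends to $\kappa$ in probability. Fatou's lemma and Part 1 give the claim.

*Part 3.* In a max model, the FDR of MABH equals that of BH if $d=0$. If $d\ge1$, it is at most $\alpha|N|/(m-1)$ by Theorem 1. So for MABH the right-hand side of (8) can be replaced by $\alpha/m$, and the argument of Part 1 gives $m\,\mathrm E(g;\Omega_m)=O(1/\nu)$. Once $2\nu<\sqrt m$, closed BH equals MABH on $\Omega_m$ (Goeman, 2026, Proposition 18). ∎

### Proof of Theorem 10

We need a helper lemma, which uses two classical facts. First, a random variable with a log-concave density lies on each side of its mean with probability at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.4). Second, if $Y_j$ are the partial sums of independent centered variables with unit variance, and $c_j>0$ is non-decreasing, then $\mathrm P(|Y_j|>c_j\text{ for some }j)\le\sum_jc_j^{-2}$ (Hájek and Rényi, 1955).

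**Lemma 13.** *Let $S_i$ be the partial sums of independent standard exponential variables. For $0<\eta\le1/5$,*
$$\mathrm P\big(|S_i-i|\le\eta i\text{ for all }i\ge1\big)\ge e^{-35/\eta}.$$

*Proof.* Write $Y_i=S_i-i$ and $i_0=\lceil4/\eta\rceil$. First require $|Y_i|\le i/(2i_0)$ for all $i\le i_0$. This places the $S_i$ in non-overlapping intervals, on which their joint density is at least $e^{-i_0-1/2}$. The probability is therefore at least
$$e^{-i_0-1/2}\,i_0!/i_0^{i_0}\ge e^{-2i_0}\ge e^{-8/\eta-2}.$$

Next suppose that $|Y_i|\le\eta i/2$ at some index with $4/\eta\le i<8/\eta^2$. Let $h=\lfloor\eta^2i^2/16\rfloor$, so that $\eta^2i^2/32\le h\le i/2$. With probability at least $1/e-1/4>1/9$, the next $h$ values stay within $\eta i/2$ of $Y_i$, and $Y_i(Y_{i+h}-Y_i)\le0$. Then the required bound holds up to $i+h$, and $|Y_{i+h}|\le\eta(i+h)/2$, so the step can be repeated.

Each step lowers $1/i$ by at least $\eta^2/48$. Starting from $i_0$, we therefore reach an index $i\ge8/\eta^2$ in at most $12/\eta$ steps. From there, $|Y_j-Y_i|\le\eta j/2$ for all $j>i$ with probability at least $1-4/(\eta^2i)\ge1/2$. Finally, $\frac12e^{-8/\eta-2}\,9^{-12/\eta}\ge e^{-35/\eta}$. ∎

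Now let $r(p)>0$ and $k=b_\delta(p)$. By Lemma 4, $k\ge1$. Take $C=570$ and $\eta=\delta/16$. We may assume $k\le me^{-C/\delta}$, since the claim is trivial otherwise. In particular, $(1+\delta)\alpha<1$ and $m/k\ge1/\eta$.

Put $h=\max(1,\lfloor\delta k/4\rfloor)$ and $a=k/h\le8/\delta$. Let the random vector $p'$ consist of $k$ zeros, $n=\lfloor(m-k)/h\rfloor$ full blocks of size $h$, and possibly one smaller block. Let the block values be independent and uniform on $[0,(1+\delta/4)\alpha]$. Lemma 3 gives $\mathrm E\,g(p')\le1/m$.

The ordered values of the full blocks can be written as $x_{(i)}=(1+4\eta)\alpha S_i/S_{n+1}$. Consider the event that $|S_i-a-i|\le\eta i$ for all $i$, and that the smaller block, if present, has a value above $\alpha$. By Lemma 13 and lack of memory, its probability is at least
$$e^{-a}\,e^{-35/\eta}\,\delta/5\ge e^{-C/\delta}.$$
We have $1-\eta\le m/(h(a+n+1))\le1$. So on this event, for $i\le n$,
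$$1<\frac{(1+4\eta)(1-\eta)^2}{1+\eta}\le\frac{x_{(i)}}{t_{k+ih}}\le\frac{(1+4\eta)(1+\eta)}{1-\eta}\le1+\frac\delta2 .$$
The lower bound shows that $b(p')=k$.

For $j>k$, the upper bound gives $p'_{(j)}\le(1+\delta/2)\,t_{j+h-1}$. This also holds for $j>k+nh$, where $j+h-1\ge m$. Since $h-1\le\delta j/4$ and $b_\delta(p)=k$, we get
$$p'_{(j)}\le(1+\delta)t_j<p_{(j)}\qquad(j>k).$$
Monotonicity gives $r(p')\ge r(p)$, so $g(p')\ge1/k-1/r(p)$ on the event. Hence $1/k-1/r(p)\le e^{C/\delta}/m$. ∎

### Proof of Theorem 12

Write $\theta=1+\delta$. The set $A$ is symmetric and decreasing, so the method is monotone, and clearly $R\supseteq B$. For the second claim, take $k$ zeros and $p_i=\theta t_i$ for $i>k$. It remains to prove FDR control.

If $d=0$, the FDR is that of BH, because $b>0$ on $A$. If $d\ge\delta m$, note that all rejected p-values are at most $\theta t_r$. Theorem 1 with $X=\theta r$ then bounds the FDR by $(1+\delta)(1-\delta)\alpha$.

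Let $1\le d<\delta m$. Put
$$c=k/q,\qquad\beta=2\delta+c/q\le c/\ell,\qquad y_0=c-\delta>d/m .$$
For $y\in[d/m,y_0]$, let $I_y$ be the smallest integer $i\in[q,m]$ with $n_1(\theta i)\le yi$. It exists because $i=m$ qualifies, and it is non-increasing in both $y$ and $p$. Define
$$X_y=\max\big(b,\ \theta I_y\,1\{p\in A\}\big),\qquad Q_y=n_0(X_y)/X_y .$$
By Theorem 1, $\mathrm E(Q_y)\le\alpha(1-1/m)$. On $A$, at least $I_y$ p-values are at most $\theta t_{I_y}$, so
$$Q_y\ge(1-y)/\theta\ge1-y-\delta\qquad\text{if }p\in A\text{ and }\theta I_y>b.\tag{9}$$

Let $Z=y_0-\beta\xi$, where $\xi$ is an auxiliary standard exponential variable, and let $Y=\max(Z,d/m)$. Let $\bar Q$ be the average of $Q_Y$ over $\xi$. We claim that
$$\mathrm{FDP}(R)\le\bar Q+\frac\alpha{2m}\tag{10}$$
unless some null p-value is at most $\alpha/(2m^2)$. That exception has probability at most $\alpha/(2m)$, so the claim implies that the FDR is at most $\alpha$.

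Outside $A$ we have $\bar Q=\mathrm{FDP}(R)$. So let $p\in A$, and exclude the exception. The $k$ smallest p-values then belong to false null hypotheses.

If $b<q$, then (9) applies to every $y$, and $\bar Q\ge1-c\ge\mathrm{FDP}(R)$.

If $b\ge q$, then $R=B$ and $\mathrm{FDP}(R)=1-n_1(b)/b$. The set $L=\{y:\theta I_y>b\}$ is an initial segment of $[d/m,y_0]$. Outside $L$ we have $Q_y=\mathrm{FDP}(R)$, so we may assume that $L$ is non-empty. Let $y\in L$ and $i=\lfloor b/\theta\rfloor$, so that $i<I_y$. If $i\ge q$, the minimality of $I_y$ gives $n_1(b)\ge n_1(\theta i)>yi$, and therefore
$$\frac{n_1(b)}b\ge\frac{yi}{\theta(i+1)}\ge y-\delta-\frac cq .$$
If $i<q$, the same lower bound holds, because $n_1(b)/b\ge k/(\theta q)\ge y_0$.

Let $y^*=\sup L$. Letting $y$ tend to $y^*$ in this bound and using (9), we find
$$Q_y-\mathrm{FDP}(R)\ge y^*-y-\beta\qquad(y\in L).$$
The events $Y\in L$ and $Z\le y^*$ agree almost surely. By lack of memory, $y^*-Z$ has conditional mean $\beta$ given $Z\le y^*$. Taking expectations over $\xi$ only,
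$$\bar Q-\mathrm{FDP}(R)\ge-\mathrm E(Y-Z)=-\beta e^{-(y_0-d/m)/\beta}\ge-e^{1-\ell}\ge-\frac\alpha{2m},$$
where we used $y_0-d/m\ge c-\beta$ and $\beta\le c/\ell\le1$. This proves (10). ∎
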